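# Sharp Conditions for the Convergence of the Staircase Proximal Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staircase proximal method applies proximal steps to $f_0+\Phi/p_n$ until the residual is at most $\epsilon_n$, and then passes to $p_{n+1}$. For coercive convex problems in $\mathbb R^m$, it is known to approach the solution set when $p_n,\epsilon_n\to0$. We determine when it converges to a point, for a fixed proximal parameter, nonincreasing $p_n\to 0$, and stages that stop as early as possible after one step. In a Hilbert space of dimension at least two, the quadratic penalty method converges weakly for all solvable convex problems having a multiplier if and only if $p_n=O(\min\{1/n,\epsilon_n\})$. If this condition fails, any nonempty compact convex subset of $\mathbb R^m$ with empty interior can be the cluster set, already for a $C^1$ objective and one linear constraint. We also treat the other power penalties and, in infinite dimension, find the exact condition when only the order of the penalty is known. For arbitrary $C^\infty$ convex penalties in dimension at least two, no prescribed sequence of parameters ensures convergence.

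**Key Words.** Well-posedness by perturbations, staircase iteration, proximal method, exterior penalization, stopping rules, Fejér monotonicity, counterexamples.

## 1. Introduction

When a problem has many solutions, well-posedness controls only the distance from an approximating sequence to the solution set $S$. Lemaire, Ould Ahmed Salem, and Revalski (Ref. 1) studied in this form the well-posedness by perturbations of Zolezzi (Ref. 2), and applied it to the staircase proximal method. Their first application is the minimization of a finite coercive convex function $f_0$ over the zero set of a convex function $\Phi\ge0$ on $\mathbb R^m$. At stage $n$, the proximal mapping of $f_0+\Phi/p_n$ is iterated until it moves the current point $x_n$ by at most $\epsilon_n$. They prove that $d(x_n,S)\to0$ whenever $p_n\to0$ and $\epsilon_n\to0$ (Ref. 1, Example 4.1). Whether $\{x_n\}$ has a limit is not addressed there.

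Most of what is known on this question concerns the diagonal method, which makes one step per stage (see Ref. 3). The standard general hypothesis is the summability condition of Attouch, Czarnecki, and Peypouquet (Refs. 4–5). For $\Phi=d(\cdot,C)^2/2$ and a fixed proximal parameter, it reads $\sum p_n<\infty$. For a staircase with $k_n$ steps at stage $n$, it becomes $\sum k_np_n<\infty$, where the $k_n$ are not known in advance. Restrictions on the speed can be relaxed for data with additional structure, such as linear programs (Refs. 6–7). Lower bounds on the stopping thresholds, combined with summability of the approximation errors, appear as sufficient conditions in the multi-step methods of Kaplan and Tichatschke (Ref. 8). Particular rules with $1/p_n$ growing linearly have been used to obtain rates for the objective value and the constraint violation (Ref. 9). On the negative side, central paths of smooth convex programs may oscillate (Refs. 10–11), and whole-sequence convergence fails for some variable-smoothing methods (Ref. 12).

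Our purpose is to find exactly how far the conclusion of Ref. 1 can be strengthened. Suppose that $\{p_n\}$ is nonincreasing and that each stage makes at least one step and then stops as soon as the test allows. For quadratic penalization of convex problems having a multiplier, in dimension at least two, weak convergence is guaranteed if and only if
$$p_n=O(1/n)\qquad\text{and}\qquad p_n=O(\epsilon_n).$$
The first requirement is strictly weaker than $\sum p_n<\infty$. The second says that solving the subproblems too accurately can destroy convergence, however fast $p_n$ decreases.

As in Refs. 10–11, our finite-dimensional examples favor different solutions at different scales. The proof that they are optimal compares each iterate with a barycenter of a solution and at most three earlier iterates, at which a rescaled objective value reached a record low.

Throughout, $X$ is a real Hilbert space, $d(\cdot,A)$ is the distance to a set $A$, and $t_+:=\max\{t,0\}$. The proximal parameter $\lambda>0$ and an exponent $r>1$ are fixed. The quadratic penalty corresponds to $r=2$.

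Section 2 describes the problems and the method. Section 3 proves the sufficient conditions. Section 4 constructs the divergent runs and ends with the resulting characterization, Theorem 4.1.

## 2. Staircase Iteration with Exterior Penalties

**2.1. Problems.** A problem consists of a proper lower-semicontinuous convex function $f_0:X\to\mathbb R\cup\{+\infty\}$ and a continuous convex function $\Phi:X\to[0,+\infty)$, such that $f_0$ attains a finite minimum on $C:=\Phi^{-1}(0)$. We normalize this minimum to be $0$, denote the set of minimizers by $S$, and put
$$\tilde f(\cdot,p):=f_0+\Phi/p,\qquad p>0.$$
As in Ref. 1, the problem is well-posed by perturbations if the relations $p_n\to0$ and $\tilde f(x_n,p_n)-\inf\tilde f(\cdot,p_n)\to0$ imply $d(x_n,S)\to0$. Here, $\tilde f(\cdot,0)$ equals $f_0$ on $C$ and $+\infty$ elsewhere.

**Definition 2.1.** Write $\Phi=h^r/r$ with $h\ge0$. The problem is *of order $r$* if, for some $\mu\ge0$,
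$$f_0+\mu h\ge0\quad\text{on }X.\tag{1}$$
It is *of power type $r$* if, in addition, $h$ is convex.

The usual penalties are of power type. For continuous convex constraints $g_i\le0$, finite in number, and $\Phi=\sum_i(g_i)_+^r/r$, the function $h$ is convex, and (1) holds as soon as Lagrange multipliers exist. For $h=d(\cdot,C)$ and finite continuous $f_0$, condition (1) is automatic. Indeed, at $s\in S$ there is $\zeta\in\partial f_0(s)$ with $-\zeta$ normal to $C$, and then $f_0(x)\ge\langle\zeta,x-s\rangle\ge-\|\zeta\|\,d(x,C)$.

**2.2. Runs.** A *schedule* consists of positive numbers $p_n\to0$ and tolerances $\epsilon_n\in(0,+\infty]$. Let
$$Q_n:=(I+\lambda\partial\tilde f(\cdot,p_n))^{-1}.$$
A starting point $x_1^0$ and integers $k_n\ge1$ determine a *run*:
$$x_n^k:=Q_nx_n^{k-1}\quad(1\le k\le k_n),\qquad x_n:=x_n^{k_n}=:x_{n+1}^0 .$$
The passage from $x_n$ to $x_n^{k_n+1}:=Q_nx_n$ is the *test step* of stage $n$. It is not part of the run.

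**Definition 2.2.** A run is *admissible* if, for every $n$,
$$\|x_n^{k_n}-x_n^{k_n+1}\|\le\epsilon_n.\tag{2}$$
It is *minimal* if each $k_n$ is the least positive integer satisfying (2).

Condition (2) is the stopping rule of Ref. 1. Minimal runs exist whenever the functions $\tilde f(\cdot,p_n)$ are bounded below, which is the case in all that follows. For $\epsilon_n\equiv+\infty$, they are the runs of the diagonal method.

**2.3. Monotone Schedules.** A schedule is *monotone* if $\{p_n\}$ is nonincreasing. Put
$$\sigma_n:=p_n^{1/(r-1)},\qquad N_j:=\{n:2^{-j-1}<\sigma_n\le2^{-j}\},\quad j\in\mathbb Z,$$
and
$$P_j:=\sum_{n\in N_j}\sigma_n,\qquad \rho_j:=\max_{n\in N_j}\frac{\sigma_n}{\epsilon_n},\qquad \omega_j:=P_j+\rho_j^2 .$$
These numbers are $0$ if $N_j$ is empty. Each $N_j$ is finite, and only finitely many of those with $j\le0$ are nonempty.

The sequence $\{P_j\}$ is bounded exactly when $N_j$ has $O(2^j)$ elements. Hence, for a monotone schedule,
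$$\sup_j\omega_j<\infty\iff\sigma_n=O(\min\{1/n,\epsilon_n\}).\tag{3}$$

## 3. Convergence of Minimal Runs

In this section, we fix a monotone schedule, a problem of order $r$, and a minimal run. List the points of the run in their natural order as $z_0=x_1^0,z_1,z_2,\dots$, and let $q_t:=\sigma_n$ if $z_t$ is produced at stage $n$. Then $\{q_t\}$ is nonincreasing and tends to $0$. Define
$$\Pi(x,q):=\frac qr\Big(\frac{h(x)}q\Big)^r,\qquad F(x,q):=f_0(x)+\Pi(x,q)=\tilde f(x,q^{r-1}),$$
$$G_t:=F(z_t,q_t)/q_t,\qquad I_j:=\{t\ge1:2^{-j-1}<q_t\le2^{-j}\}.$$
Since $(z_{t-1}-z_t)/\lambda$ is a subgradient of $F(\cdot,q_t)$ at $z_t$, we have, for every $x\in X$,
$$\|z_t-x\|^2+\|z_t-z_{t-1}\|^2\le\|z_{t-1}-x\|^2+2\lambda\,[F(x,q_t)-q_tG_t].\tag{4}$$
Let $M:=\max_{\tau\ge0}[\mu\tau-\tau^r/(2r)]$. By (1),
$$F(x,q)+Mq\ge\Pi(x,q)/2\ge0.\tag{5}$$
In particular, $G_*:=\inf_tG_t\ge-M$. Finally, let $L:=\max\{G_1,0\}$.

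The stopping rule enters only through the following estimate.

**Lemma 3.1.** There is a constant $B$ such that, for every $j$,
$$\sum_{t\in I_j,\ G_t\le L}q_t\le B\,\omega_j .$$

**Proof.** Put $E_t:=F(z_t,q_t)+Mq_t\ge0$. For $t\ge2$, let $\nu:=(q_{t-1}/q_t)^{r-1}\ge1$. Using (4) with $x=z_{t-1}$, and then (5), we get
$$E_t+\|z_t-z_{t-1}\|^2/\lambda\le E_{t-1}+(\nu-1)\Pi(z_{t-1},q_{t-1})\le(2\nu-1)E_{t-1}\le\nu^2E_{t-1}.$$
We may assume that some $t\in I_j$ satisfies $G_t\le L$. Let $t'$ be the first one. Multiply the last inequality by $q_t^{2r-2}$ and sum over $t\in I_j$, $t>t'$. Since $q_{t'}\le2q_t$ for these indices,
$$\sum_{t\in I_j,\ t>t'}\|z_t-z_{t-1}\|^2\le\lambda4^{r-1}E_{t'}\le\lambda4^{r-1}(L+M)2^{-j}.\tag{6}$$

The index $t'$ contributes at most $P_j$ to the sum in the statement. The first steps of the stages $n\in N_j$ together contribute at most $P_j$. Any other index $t$ in that sum satisfies $t>t'$ and corresponds to a step made after the test of some stage $n\in N_j$ has failed. Thus $\|z_t-z_{t-1}\|>\epsilon_n$, which gives $q_t\le\rho_j\|z_t-z_{t-1}\|$ and so
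$$q_t\le2^{j+1}\rho_j^2\|z_t-z_{t-1}\|^2 .$$
By (6), we can take $B:=2+2\lambda4^{r-1}(L+M)$. □

Taking $x\in S$ in (4) produces errors of order $q_t$, which need not be summable. When $h$ is convex, better comparison points are available. Let $s\in S$, let $w_b\ge0$ be finitely many weights, and suppose that
$$W:=1+\sum_bw_b,\qquad \sum_bw_bq_b=Wq>0,\qquad \bar z:=\Big(s+\sum_bw_bz_b\Big)\Big/W .$$
Then
$$W\,F(\bar z,q)\le\sum_bw_bq_bG_b.\tag{7}$$
For the term $f_0$, this is convexity together with $f_0(s)=0$. For the term $\Pi$, the equality $h(s)=0$ gives
$$\frac{h(\bar z)}q\le\sum_b\frac{w_bq_b}{Wq}\,\frac{h(z_b)}{q_b}.$$
The right side is a convex combination, and it remains to apply the convexity of the $r$th power.

**Lemma 3.2.** Suppose that $h$ is convex and that $\Lambda:=B\sup_j\omega_j$ is finite. Let $1\le a<t_0$ satisfy $G_a\le L$ and $q_a\ge2q_{t_0}$. Then, for all $s\in S$ and $T\ge t_0$,
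$$\begin{aligned}&\|z_T-s\|^2+2\lambda\sum_{t=t_0+1}^Tq_t(G_t-L)_+\\&\qquad\le\|z_{t_0}-s\|^2+\frac{2q_{t_0}}{q_a}\|z_{t_0}-z_a\|^2+16\lambda\Lambda\,(G_a-G_*).\end{aligned}\tag{8}$$

**Proof.** *Step 1. Records.* For $j\in\mathbb Z$, let
$$g_j:=\min\big(\{G_a\}\cup\{G_t:t>t_0,\ q_t>2^{-j-1}\}\big).$$
These numbers are nonincreasing in $j$, lie in $[G_*,G_a]$, and equal $G_a$ for all sufficiently negative $j$. For each $j$ with $g_j<g_{j-1}$, select one index $b\in I_j$ with $b>t_0$ and $G_b=g_j$. Let $\mathcal A$ consist of $a$ and the selected indices. The values $G_b$ decrease as $b$ increases in $\mathcal A$.

*Step 2. Weights.* For $t\ge t_0$ and $b\in\mathcal A$ with $b<t$, put
$$D_b(t):=\sum_{b'\in\mathcal A,\ b<b'<t}(q_{b'}-q_t),\qquad w_b(t):=\min\Big\{1,\frac{(q_t-D_b(t))_+}{q_b-q_t}\Big\}.$$
If $q_b=q_t$, then $D_b(t)=0$ and we set $w_b(t):=1$. Both $D_b(t)$ and $q_b-q_t$ are nondecreasing in $t$, so $w_b(t)$ is nonincreasing in $t$. From now on, sums over $b$ extend over $b\in\mathcal A$, $b<t$.

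We have
$$w_b(t)(q_b-q_t)=\min\{q_t,\,D_b(t)+q_b-q_t\}-\min\{q_t,\,D_b(t)\}.$$
The sum of the right sides telescopes to $\min\{q_t,\sum_b(q_b-q_t)\}$. This equals $q_t$, because $q_a-q_t\ge q_t$. Therefore,
$$\sum_bw_b(t)\,q_b=W_t\,q_t,\qquad\text{where }W_t:=1+\sum_bw_b(t).\tag{9}$$

Let $t\in I_j$ and $w_b(t)>0$. Then $D_b(t)<q_t$. Hence, every $b'\in\mathcal A$ with $b<b'<t$ satisfies $q_{b'}<2q_t$, and so belongs to $I_{j-1}\cup I_j$. This has two consequences. First, at most three weights are positive. Second, no index selected in a set $I_i$ with $i\le j-2$ comes after $b$. Thus,
$$1\le W_t\le4,\qquad\text{and}\qquad G_b\le g_{j-2}\ \text{ whenever }w_b(t)>0.\tag{10}$$

*Step 3. Summation.* Define
$$V_t:=\|z_t-s\|^2+\sum_bw_b(t)\|z_t-z_b\|^2,\qquad t\ge t_0 .$$
Let $t>t_0$, $t\in I_j$, and let $\bar z$ be the barycenter in (7) for the weights $w_b(t)$. By (7), (9), and (10),
$$F(\bar z,q_t)\le q_tg_{j-2}.$$
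Apply (4) with $x=\bar z$ and multiply by $W_t$. As functions of $z$, the expressions $W_t\|z-\bar z\|^2$ and $\|z-s\|^2+\sum_bw_b(t)\|z-z_b\|^2$ differ by a constant. Hence,
$$\begin{aligned}V_t&\le\|z_{t-1}-s\|^2+\sum_bw_b(t)\|z_{t-1}-z_b\|^2+2\lambda W_tq_t(g_{j-2}-G_t)\\&\le V_{t-1}+2\lambda W_tq_t(g_{j-2}-G_t).\end{aligned}$$
The second inequality holds because the weights do not increase and a term with $b=t-1$ vanishes.

If $G_t>L$, the last term is at most $-2\lambda q_t(G_t-L)$, since $g_{j-2}\le L$. If $G_t\le L$, it is at most $8\lambda q_t(g_{j-2}-g_j)$, since $g_j\le G_t$. By Lemma 3.1, the terms of the second kind add up to at most
$$8\lambda\Lambda\sum_j(g_{j-2}-g_j)\le16\lambda\Lambda\,(G_a-G_*).$$
Finally, the only weight in $V_{t_0}$ is $w_a(t_0)\le2q_{t_0}/q_a$. Summing over $t$ gives (8). □

**Theorem 3.1.** Let the schedule be monotone. Suppose that one of the following holds:

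(a) the problem is of power type $r$ and $\sigma_n=O(\min\{1/n,\epsilon_n\})$;

(b) the problem is of order $r$ and $\sum_j\omega_j<\infty$.

Then every minimal run, with its intermediate points included, converges weakly to a point of $S$. If the problem is also well-posed by perturbations, the convergence is in norm.

**Proof.** We claim that $\{z_t\}$ is bounded, that $\sum_tq_t(G_t-L)_+<\infty$, and that there are nonnegative numbers $\delta_t\to0$ with
$$\|z_T-s\|^2\le\|z_t-s\|^2+\delta_t,\qquad\text{for all }s\in S\text{ and }T\ge t,\ t\text{ large}.\tag{11}$$

In case (a), Lemma 3.2 applies by (3). The choice $a=1$ gives the first two claims. For the third, choose $a$ with $G_a\le L$ and with $G_a-G_*$ as small as desired. For this fixed $a$, the middle term on the right of (8) tends to $0$ as $t_0\to\infty$. Neither error term depends on $s$ or $T$, so (11) follows.

In case (b), take $x=s$ in (4). Since $F(s,q_t)=0$,
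$$\|z_t-s\|^2+2\lambda q_t(G_t)_+\le\|z_{t-1}-s\|^2+2\lambda q_t(-G_t)_+ .$$
By Lemma 3.1, $\sum_tq_t(-G_t)_+\le MB\sum_j\omega_j<\infty$. The three claims follow by summation.

In both cases, $F(z_t,q_t)=q_tG_t\to0$. By (5), $\Pi(z_t,q_t)\to0$, and so $\Phi(z_t)\to0$ and $f_0(z_t)\to0$. Therefore, all weak cluster points of $\{z_t\}$ lie in $S$. By (11), $\|z_t-s\|$ has a limit for every $s\in S$. We finish with the argument of Opial (Ref. 13). If $s,s'$ are weak cluster points, then $\langle z_t,s-s'\rangle$ converges, and its limit equals both $\langle s,s-s'\rangle$ and $\langle s',s-s'\rangle$. Hence $s=s'$.

Since $-Mq\le\inf F(\cdot,q)\le0$, we also have $F(z_t,q_t)-\inf F(\cdot,q_t)\to0$. Under well-posedness by perturbations, this gives $d(z_t,S)\to0$. Taking for $s$ in (11) the projection of $z_t$ onto $S$, we obtain
$$\|z_T-z_t\|\le2d(z_t,S)+\sqrt{\delta_t},\qquad T\ge t .$$
Thus $\{z_t\}$ is a Cauchy sequence. □

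**Remark 3.1.** For $r=2$ and $\epsilon_n\equiv+\infty$, condition (b) is the known condition $\sum p_n<\infty$ of Ref. 5, and the argument in that case is the usual one. Condition (a) admits every nonincreasing sequence $p_n=O(1/n)$, however irregular its decrease.

## 4. Divergent Runs

**4.1. General Construction.** Let $m\ge2$ and write $x=(u,y)\in\mathbb R^{m-1}\times\mathbb R$. Fix a nonempty compact convex set $K\subset\mathbb R^{m-1}$ and a sequence $\{\bar v_i\}\subset K$ having every point of $K$ as a cluster point. Put $R:=1+\operatorname{diam}K$ and $\gamma:=2\lambda/R^2$.

Let $\Psi:\mathbb R\to[0,+\infty)$ be a $C^\infty$ convex function that vanishes exactly on $(-\infty,0]$ and satisfies $\Psi'=1$ on $[1,+\infty)$. All its derivatives of positive order are bounded. For a sequence $\{e_i\}$ dense in the unit sphere of $\mathbb R^{m-1}$, the function
$$\kappa(u):=\sum_{i\ge1}2^{-i}\,\Psi\big(\langle e_i,u\rangle-\max_{v\in K}\langle e_i,v\rangle\big)$$
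is $C^\infty$, convex, and nonnegative. Its zero set is $K$, so it is coercive.

Given numbers $1\ge\tau_1>\tau_2>\cdots$ tending to $0$ and points $v_j\in K$, define the convex functions
$$\psi_j(u,y):=\tau_j\,\Psi\big(y/\tau_j-2+\|u-v_j\|^2/R^2\big),$$
and let $\theta_j:=\partial_y\psi_j\in[0,1]$. Then $\nabla_u\psi_j=2\tau_j\theta_j(u-v_j)/R^2$, and
$$\theta_j=1\ \text{ if }y\ge3\tau_j;\qquad\psi_j=\theta_j=0\ \text{ if }y\le\tau_j\text{ and }d(u,K)\le1.\tag{12}$$
Our data have the form
$$f_0:=\kappa(u)-y+y^2/2+\sum_ja_j\psi_j,\qquad\Phi:=\varphi(y)+\sum_jb_j\psi_j.\tag{13}$$
Here $a_j,b_j\ge0$ are summable, and either $\varphi(y)=y_+^r/r$, or $\varphi=0$ and all $b_j$ are positive.

The functions $\psi_j$ and their gradients are locally bounded, uniformly in $j$. Hence $f_0$ and $\Phi$ are convex and $C^1$, and $f_0$ is coercive. By (12), $K\times\{0\}\subset C\subset\{y\le0\}$, and it follows that
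$$S=K\times\{0\}.$$
These problems satisfy the hypotheses of Example 4.1 of Ref. 1, so they are well-posed by perturbations. If $\varphi(y)=y_+^r/r$, then (1) holds with $\mu=1$.

Consider a step of stage $n$, possibly the test step, from $(u^-,y^-)$ to $x=(u,y)$. Put
$$c_j:=(a_j+b_j/p_n)\,\tau_j\theta_j(x),\qquad c:=\sum_jc_j .$$
We call $c$ the *strength* of the step. The equations of the step are
$$u^--u=\lambda\nabla\kappa(u)+\gamma\sum_jc_j(u-v_j),\tag{14}$$
$$y^--y=\lambda(y-1+D),\qquad D:=\sum_ja_j\theta_j(x)+\partial_y\Phi(x)/p_n\ge0.\tag{15}$$

**Lemma 4.1.** For any schedule and any run, the points $x=(u,y)=x_n^k$ have $y>0$ for large $n$ and satisfy
$$d(u,K)\to0,\qquad y\to0,\qquad\partial_y\Phi(x)/p_n\to1,$$
as $n\to\infty$, uniformly in $1\le k\le k_n+1$.

**Proof.** Let $\pi$ be the projection of $u$ onto $K$. We have $\langle u-v_j,u-\pi\rangle\ge0$ and $\langle\nabla\kappa(u),u-\pi\rangle\ge\kappa(u)$. Since $u-\pi$ is the gradient of the convex function $d(\cdot,K)^2/2$ at $u$, equation (14) gives
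$$d(u,K)^2+2\lambda\kappa(u)\le d(u^-,K)^2 .$$
Thus $\kappa(u)\to0$ and $d(u,K)\to0$ along the run. The same inequality covers the test steps.

By (15), $y\le(y^-+\lambda)/(1+\lambda)$, so the values $y$ are bounded above. Once $d(u,K)\le1$, the inequality $y\le0$ forces $D=0$, that is, $y=(y^-+\lambda)/(1+\lambda)$. This cannot happen at all later steps of the run, since $y$ would tend to $1$. Nor can it happen when $y^->0$. So $y$ is eventually positive.

Now (15) shows that $D$ is bounded, whence $\partial_y\Phi(x)\to0$. By (12),
$$\partial_y\Phi(x)\ge\varphi'(y)+\sum_{3\tau_j\le y}b_j,$$
and the right side is a positive nondecreasing function of $y>0$. Hence $y\to0$, and (15) yields $D\to1$. Finally, $\sum_ja_j\theta_j(x)\le\sum_{\tau_j<y}a_j\to0$. □

We say that a step *aims at $v\in K$ with error $\delta$* if $\sum_jc_j\|v_j-v\|\le\delta c$. We write $u_n$ for the first component of $x_n$.

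**Lemma 4.2.**

(i) Suppose that some consecutive steps of a run aim at $v$ with error $\delta$, have total strength at least $\ell\ge0$, and start at a point with $d(u^-,K)\le1$. Then their final point satisfies $\|u-v\|\le\delta+R/(1+\gamma\ell)$.

(ii) Suppose that the run is admissible and that the test step of stage $n$ has strength $c>0$ and aims at $v$ with error $\delta$. Then $\|u_n-v\|\le\delta+\epsilon_n+\epsilon_n/(\gamma c)$.

**Proof.** Take the inner product of (14) with $u-v$. Using $\langle\nabla\kappa(u),u-v\rangle\ge0$ and the Cauchy–Schwarz inequality, we get
$$(1+\gamma c)\|u-v\|\le\|u^--v\|+\gamma\sum_jc_j\|v_j-v\| .$$
Therefore,
$$(1+\gamma c)\,(\|u-v\|-\delta)\le\|u^--v\|-\delta .$$
Iterating this inequality proves (i). For the test step, it gives $\gamma c(\|u-v\|-\delta)\le\|u^--u\|\le\epsilon_n$. Since $u^-=u_n$, this proves (ii). □

A run *fills* $S$ if the cluster set of $\{x_n\}$ is $S$. By Lemma 4.1, this holds as soon as $\|u_{n_i}-\bar v_i\|\to0$ for some indices $n_i\to\infty$.

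**4.2. Examples.** In the first three examples, the data do not depend on $\lambda$ or on the starting point.

**Example 4.1. One Linear Constraint.** *Let the schedule be monotone, and suppose that $\sigma_n$ is not $O(\min\{1/n,\epsilon_n\})$. There is a coercive convex $C^1$ function $f_0$ such that the problem with $\Phi=y_+^r/r$ is of power type $r$, has $S=K\times\{0\}$, and every admissible run fills $S$.*

Take $\varphi(y)=y_+^r/r$, $b_j=0$, $a_j=2^{-j}$, and $v_j=\bar v_j$. Put $\tau_0:=1$. Given $\tau_{j-1}$, choose $l_j$ with $\sigma_{l_j}\le\tau_{j-1}/(2j)$. By the hypothesis, we can then choose $n_j\ge2l_j$ so that $\tau_j:=\sigma_{n_j}/6$ satisfies
$$a_j\tau_j\max\{n_j,1/\epsilon_{n_j}\}\ge j.\tag{16}$$
Note that $\tau_j\le\tau_{j-1}/(12j)$ and $l_j\to\infty$.

Lemma 4.1 gives $y/\sigma_n\to1$. So, for large $j$, all steps and test steps of the stages $l_j\le n\le n_j$ satisfy
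$$3\tau_j\le\sigma_n/2\le y\le2\sigma_n\le\tau_{j-1}.$$
By (12), these steps have
$$c_i=0\ \ (i<j),\qquad c_j=a_j\tau_j,\qquad\sum_{i>j}c_i\le a_j\tau_{j+1}\le c_j/j .$$
Hence they aim at $\bar v_j$ with error $R/j$, and each has strength at least $a_j\tau_j$.

*Case 1.* The maximum in (16) is $n_j$. These stages contain at least $n_j/2$ steps, of total strength at least $j/2$, and Lemma 4.2(i) applies.

*Case 2.* The maximum is $1/\epsilon_{n_j}$. Then $\epsilon_{n_j}\le a_j\tau_j/j$, and Lemma 4.2(ii) applies to stage $n_j$.

In both cases, $\|u_{n_j}-\bar v_j\|=O(1/j)$. □

The next example shows that, in Theorem 3.1(a), the convexity of $h$ cannot be replaced by a two-sided growth condition near $S$.

**Example 4.2. Growth without Convexity of the Root.** *Suppose that $\sum\sigma_n=\infty$. There is a problem (13) of order $r$, with $\Phi$ lying between two positive multiples of $d(\cdot,C)^r$ near $S$, for which every run fills $S$.*

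Take $\varphi(y)=y_+^r/r$, $a_j=0$, $\tau_j=2^{-j}$, and $b_j=\tau_j^{r-1}$. Put
$$A:=1+(1-2^{1-r})^{-1},\qquad\alpha:=(2A)^{-1/(r-1)}.\tag{17}$$
Whatever the points $v_j$, relation (12) shows that, for $d(u,K)\le1$, we have $d(x,C)=y_+$ and
$$y_+^{r-1}\le\partial_y\Phi(x)\le Ay_+^{r-1}.$$
This proves the assertion on the growth. With Lemma 4.1, it also gives $\alpha\sigma_n\le y\le2\sigma_n$ for large $n$. Thus $c_j=\tau_j^r\theta_j/\sigma_n^{r-1}$ vanishes when $\tau_j\ge2\sigma_n$. Moreover, some $\tau_j$ lies in $(\alpha\sigma_n/6,\alpha\sigma_n/3]$, so that $c\ge(\alpha/6)^r\sigma_n$.

It remains to choose the $v_j$. Let $j_1:=0$. Given $j_i$, choose a finite interval $T_i$ of stages on which $2\sigma_n\le2^{-j_i}$ and for which $\sum_{n\in T_i}\sigma_n\ge i$. Then choose $j_{i+1}>j_i$ with
$$\sum_{j>j_{i+1}}\tau_j^r\le\sigma_n^r/i,\qquad n\in T_i,$$
and put $v_j:=\bar v_i$ for $j_i<j\le j_{i+1}$.

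For large $i$, the steps of the stages $n\in T_i$ satisfy $\sum_jc_j\|v_j-\bar v_i\|\le R\sigma_n/i$. So they aim at $\bar v_i$ with error $O(1/i)$, and their total strength is at least $(\alpha/6)^ri$. Lemma 4.2(i) completes the proof. □

**Example 4.3. Arbitrary Smooth Penalties.** *For every positive sequence $p_n\to0$, monotone or not, there is a problem (13) with $C^\infty$ data for which every run fills $S$.*

Take $\varphi=0$, $a_j=0$, $\tau_j=4^{-j}$, and $v_j=\bar v_j$. We choose the $b_j>0$ inductively. Each is taken so small that the derivatives of $b_j\psi_j$ of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$. This makes $\Phi$ a $C^\infty$ function. Given $b_j$, choose a finite interval $T_j\subset[j,\infty)$ of at least $j/\tau_j$ stages on which $p_n\le b_j/2$. We then also require
$$b_{j+1}\le b_j/2,\qquad b_{j+1}\le p_n/(2j)\quad(n\in T_j).$$
Consequently, $\sum_{i>j}b_i\le p_n/j$ on $T_j$.

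For large $j$, Lemma 4.1 gives
$$3p_n/4<\sum_ib_i\theta_i(x)<2p_n\le b_j$$
at every step of the stages $n\in T_j$. Thus $\theta_j<1$, so $y<3\tau_j<\tau_{j-1}$, and therefore $\theta_i=0$ for $i<j$. If $j\ge4$, it follows that $b_j\theta_j\ge p_n/2$. Hence,
$$c_i=0\ \ (i<j),\qquad c_j\ge\tau_j/2,\qquad\sum_{i>j}c_i\le\tau_j/j .$$
These steps aim at $\bar v_j$ with error $2R/j$ and have total strength at least $j/2$. Again, Lemma 4.2(i) applies. □

In infinite dimension, each scale can be given its own direction.

**Example 4.4. Unbounded Runs.** *Suppose that $\sum_j\omega_j=\infty$. There is a problem of order $r$ on $\mathbb R\times\ell_2$, with $f_0$ linear and $\Phi$ of class $C^1$, such that $\|x_n\|\to\infty$ for every admissible run starting at $0$.*

With $A,\alpha$ from (17), let $\eta:=\alpha/6$ and $\beta:=2\lambda\eta^r$. Choose $\eta'>0$ with $\eta'(1/\beta+16/\beta^2)<1$. Put
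$$J:=\{j\ge1:\omega_j\ge j^{-2}\},\qquad\tau_j:=\eta2^{-j},\qquad\delta_j:=(\eta'\min\{1,\omega_j\})^{1/2}.$$
Then $\sum_{j\in J}\delta_j^2=\infty$. For $x=(y,\xi)$, define
$$f_0(x):=-y,\qquad\Phi(x):=y_+^r/r+\sum_{j\in J}\tau_j^r\,\Psi\big(y/\tau_j-2+(1-\xi_j/\delta_j)^2\big).$$
Since $\sum_{j\in J}\tau_j^r/\delta_j^2<\infty$, the series and its gradient converge uniformly on bounded sets. We have $0\in S$, and (1) holds with $\mu=1$.

Consider a step or test step of stage $n$. Let $\theta_j$ be the value of $\Psi'$ in the $j$th term at its final point. For $j\in J$,
$$\delta_j-\xi_j=\frac{\delta_j-\xi_j^-}{1+\chi_j},\qquad\chi_j:=\frac{2\lambda\tau_j^r\theta_j}{p_n\delta_j^2}.\tag{18}$$
Thus $\xi_j$ is nondecreasing along the run, and it stays in $[0,\delta_j]$, also at the test steps. Consequently, $\theta_j=0$ when $y\le\tau_j$, and $\partial_y\Phi(x)\le Ay_+^{r-1}$.

The remaining equation is
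$$\partial_y\Phi(x)/p_n=1+(y^--y)/\lambda .$$
It shows by induction that $y>0$ after each step. It then shows that either $y\ge\lambda/2$ or $Ay^{r-1}\ge p_n/2$. Hence $y\ge\alpha\sigma_n$ for large $n$. For large $j\in J$ and $n\in N_j$, this gives $y\ge3\tau_j$, so that
$$\theta_j=1,\qquad\chi_j\ge\beta\sigma_n/\delta_j^2 .$$

Fix such a $j$, and suppose that $\xi_j<\delta_j/2$ at the end of the last stage in $N_j$. Every stage makes at least one step, so (18) gives $\delta_j/2<\delta_j/(1+\beta P_j/\delta_j^2)$. That is, $P_j<\delta_j^2/\beta$. In particular, $\beta\sigma_n/\delta_j^2<1$ on $N_j$. Applying (18) to the test step of a stage $n\in N_j$, we find
$$\epsilon_n\ge\frac{\delta_j}2\cdot\frac{\chi_j}{1+\chi_j}\ge\frac{\beta\sigma_n}{4\delta_j}.$$
Thus $\rho_j\le4\delta_j/\beta$, and
$$\omega_j\le\delta_j^2(1/\beta+16/\beta^2)<\omega_j,$$
a contradiction. So, for every large $j\in J$, the coordinate $\xi_j$ reaches $\delta_j/2$ and never decreases afterward. Since $\sum_{j\in J}\delta_j^2=\infty$, we conclude that $\|x_n\|\to\infty$. □

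**4.3. Exact Conditions.** We can now combine the two halves of the paper.

**Theorem 4.1.** Let $X$ be a real Hilbert space of dimension at least two, and let the schedule be monotone.

(a) The sequence $\{x_n\}$ converges weakly for every minimal run of every problem of power type $r$ if and only if
$$p_n^{1/(r-1)}=O(\min\{1/n,\epsilon_n\}).$$

(b) Suppose that $X$ is infinite-dimensional or that $\epsilon_n\equiv+\infty$. Then $\{x_n\}$ converges weakly for every minimal run of every problem of order $r$ if and only if $\sum_j\omega_j<\infty$.

(c) If $X=\mathbb R^m$, there is always a problem with $C^\infty$ data and coercive $f_0$ for which no run converges. This remains true for nonmonotone schedules.

**Proof.** Sufficiency in (a) and (b) is Theorem 3.1. For the rest, take $K$ with more than one point. Example 4.1 gives necessity in (a). In (b), Example 4.4 covers the infinite-dimensional case. Example 4.2 covers $\epsilon_n\equiv+\infty$, where $\sum_j\omega_j=\sum_n\sigma_n$. Example 4.3 gives (c).

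To transfer an example from a closed subspace of $X$ to $X$ in (a) and (b), compose its data with the orthogonal projection. The runs starting in the subspace are unchanged. □

**Remark 4.1.** For the quadratic penalty, the schedules $p_n=\epsilon_n=1/n$ and $p_n=\epsilon_n=2^{-n}$ satisfy the condition in (a). Both fail it if $\epsilon_n$ is divided by any sequence tending to infinity. Minimality of the run is therefore essential in Theorem 3.1: a run admissible for the tolerances $\min\{\epsilon_n,\sigma_n^2\}$ is admissible for $\{\epsilon_n\}$, and Example 4.1 applies to it.

**Remark 4.2.** Up to an isometry, the sets $K\times\{0\}$ are all the nonempty compact convex subsets of $\mathbb R^m$ with empty interior. No other solution set permits divergence in the setting of Example 4.1 of Ref. 1. Indeed, if $S$ has an interior point, then its points minimize $f_0$ over $\mathbb R^m$ and are fixed by every $Q_n$. The distances $\|x_n-s\|$, $s\in S$, are then nonincreasing, and $d(x_n,S)\to0$ implies convergence. For $m=1$, the set $S$ is a singleton or has an interior point, so the restriction on the dimension is also necessary.

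## 5. Conclusions

We have determined when the relation $d(x_n,S)\to0$, obtained in Ref. 1 from well-posedness by perturbations, can be improved to convergence toward one solution. For monotone schedules and minimal runs, the answer depends on the single sequence $\{\omega_j\}$. For power penalties satisfying (1), in dimension at least two, it must be bounded. If the convexity of the root of the penalty is dropped, then in infinite dimension it must be summable. For arbitrary smooth convex penalties in $\mathbb R^m$, $m\ge2$, the conclusion of Ref. 1 is the best possible for every prescribed schedule, since every solution can be a cluster point.

Two cases are not characterized here: nonmonotone schedules for the classes of Definition 2.1, and problems of order $r$ in finite dimension with general tolerances.
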